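# Nonconvergence of norm descent BFGS methods for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Lu proved convergence of a norm descent BFGS method for equations with a symmetric, uniformly positive definite Jacobian, assuming $\|(\nabla g_k-B_k)d_k\|\le\epsilon\|g_k\|$ with $\epsilon<1$. We show that the constant can be raised to $1$ and no further. For every $\epsilon>1$ we construct gradients of strongly convex polynomials, and initial data, for which BFGS runs forever and approaches a cycle of non-solutions. This happens in two variables with Armijo backtracking on the residual norm, and in three variables with global minimization of that norm along each line. Both dimensions are minimal. Every direction is a descent direction for the residual, and the matrices and their inverses stay bounded. The backtracking rule of Yuan and Lu can break down for every $\epsilon>1$, but its infinite runs converge when $\epsilon<\sqrt2$.

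*Keywords:* BFGS method; Symmetric nonlinear equations; Norm descent; Line search; Counterexample

## 1. Introduction

The BFGS method minimizes a smooth strongly convex function $f$ from any starting point and any positive definite initial matrix. Powell [12] proved this for the Wolfe search, and Byrd and Nocedal [1] for backtracking. Both searches evaluate $f$.

Consider instead the system

$$g(x)=0,\qquad x\in\mathbb R^n,\tag{1.1}$$

where $g$ is continuously differentiable with a symmetric Jacobian. Then $g=\nabla f$ for some $f$, but $f$ may be unavailable, and progress is measured by $\theta(x)=\frac12\|g(x)\|^2$. Write $g_k=g(x_k)$, $\nabla g_k=\nabla g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The BFGS iteration is

$$B_kd_k=-g_k,\qquad x_{k+1}=x_k+\alpha_kd_k,\qquad B_{k+1}=U(B_k,s_k,y_k),\tag{1.2}$$

where

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.$$

The steplength may minimize $\theta$ along the line. It may also be found by backtracking, with the Armijo test

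$$\|g(x_k+\alpha d_k)\|^2\le\|g_k\|^2+\sigma\alpha\, g_k^T\nabla g_kd_k\tag{1.3}$$

or with the test of Yuan and Lu [16],

$$\|g(x_k+\alpha d_k)\|^2\le\|g_k\|^2+\delta\alpha^2g_k^Td_k.\tag{1.4}$$

A known difficulty is that $d_k$ need not be a descent direction for $\theta$. Li and Fukushima [8] and Gu, Li, Qi and Zhou [7] address it with Gauss–Newton-based modifications. Yuan and Lu keep (1.2). They assume a uniformly positive definite Jacobian and

$$\|(\nabla g_k-B_k)d_k\|\le\epsilon\|g_k\|\tag{1.5}$$

with $\epsilon<1$. This is the inexact Newton condition of [4], and it guarantees descent.

We ask whether loss of descent is the only obstacle to convergence, and how large $\epsilon$ may be. For uniformly positive definite Jacobians the answers are as follows.

- For every $\epsilon>1$, BFGS can fail although every direction is a descent direction and (1.5) holds. This occurs for $n\ge2$ with the Armijo test (Theorem 4.1) and for $n\ge3$ with exact searches (Theorem 4.2). In both examples $f$ is a strongly convex polynomial and $(x_0,B_0)$ is specially chosen.
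- For $\epsilon=1$, all three searches give convergence (Theorem 5.1).
- For $1<\epsilon<\sqrt2$, backtracking with (1.4) may fail to find a step, but if it always finds one then the method converges (Theorem 5.2). So (1.4) excludes a failure that (1.3) permits.
- For strongly convex $f$ on $\mathbb R^2$, exact searches with nonzero steps give convergence without (1.5) (Theorem 5.3).

The BFGS counterexamples of Powell [13], Dai [2,3], Mascarenhas [10,11] and Diao [5] search on $f$ and use nonconvex functions. From this line of work we take the strategy of prescribing a symmetric orbit and interpolating afterwards. Polynomial objectives appear in [3], and global line minimizers in three variables in [10]. A two-variable convergence theorem for searches on $f$ is due to Powell [14]. The recent strongly convex counterexample of Liu et al. [9] concerns the DFP update and has a non-Lipschitz Hessian. We know of no earlier infinite nonconvergent BFGS run with either of the two classical residual searches on a strongly convex function.

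Section 2 states the algorithms. Section 3 turns periodic orbits with constant residual norm into runs with decreasing residual norm. The examples are in Section 4, and the convergence results in Section 5.

## 2. Algorithms

The first two algorithms are those of [16].

**Algorithm 1.**

Step 0: Take $x_0$, a symmetric matrix $B_0\succ0$ and $r,\rho,\delta\in(0,1)$. Set $k=0$.

Step 1: If $g_k=0$, stop. Otherwise compute $d_k=-B_k^{-1}g_k$.

Step 2: If $\|g(x_k+d_k)\|\le\rho\|g_k\|$, set $\alpha_k=1$ and skip Step 3.

Step 3: Take for $\alpha_k$ the largest of $1,r,r^2,\dots$ that satisfies (1.4).

Step 4: Update by (1.2), increase $k$ and return to Step 1.

**Algorithm 2.** As Algorithm 1, with (1.3) and $\sigma\in(0,1)$ in Step 3.

**Algorithm 3.** Steps 2 and 3 are replaced by taking for $\alpha_k$ a global minimizer of $\theta(x_k+\alpha d_k)$ over $\alpha\in\mathbb R$.

A run *breaks down* if Step 3 finds no step, or if Algorithm 3 takes $\alpha_k=0$. It is *infinite* if it neither stops nor breaks down. We use the assumptions of [16], leaving $\epsilon$ free.

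**Assumption A.** There are $M\ge m>0$ with $mI\preceq\nabla g\preceq MI$ on an open convex set containing $\Omega=\{x:\|g(x)\|\le\|g_0\|\}$.

Then $\Omega$ is compact, (1.1) has a unique solution $x^*$, and $m\|x-x^*\|\le\|g(x)\|\le M\|x-x^*\|$ on $\Omega$.

**Assumption B($\epsilon$).** Inequality (1.5), that is, $\|g_k+\nabla g_kd_k\|\le\epsilon\|g_k\|$, holds at every iteration.

**Assumption C.** $\nabla g$ is Hölder continuous at $x^*$.

We call $f$ strongly convex if $\nabla^2f\succeq mI$ on $\mathbb R^n$ for some $m>0$. The gradient of a strongly convex polynomial satisfies Assumptions A and C.

**Remark a.** Breakdown is easy to arrange for any $\epsilon>1$. Take

$$g(x)=\operatorname{diag}(1,2)x,\qquad x_0=(1,\tfrac12)^T,\qquad B_0=\eta^{-1}\begin{pmatrix}2&3\\3&5\end{pmatrix},\quad\eta>0.$$

Then $d_0=\eta(-2,1)^T$ and $\|g(x_0+\alpha d_0)\|^2=2+8\eta^2\alpha^2$. All three algorithms break down, and (1.5) holds with $\epsilon^2=1+4\eta^2$. In the examples below, by contrast, every line search succeeds.

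## 3. From cycles to norm descent runs

We need two tools. The first combines standard convex extension and smoothing (compare [6]) with polynomial approximation.

**Lemma 3.1.** *Let $K\subset\mathbb R^n$ be compact and $E\subset K$ finite. Let $F$ be $C^\infty$ near $K$, with $\nabla^2F\succ0$ on $K$ and*

$$F(x)>F(z)+\nabla F(z)^T(x-z)\qquad(x,z\in K,\ x\ne z).\tag{3.1}$$

*For every $\eta>0$ there is a strongly convex polynomial whose derivatives of orders $0$ to $3$ equal those of $F$ on $E$ and are within $\eta$ of them on $K$.*

**Proof.** There are $\mu>0$ and a compact neighborhood $K'$ of $K$ such that

$$F(x)\ge F(z)+\nabla F(z)^T(x-z)+\tfrac\mu2\|x-z\|^2\qquad(x,z\in K').$$

This follows from Taylor's theorem for nearby pairs, and from (3.1) and compactness for the others. For $x\in\mathbb R^n$, let $G(x)$ be the maximum of the right side over $z\in K'$. Then $G=F$ on $K'$, and $G-\frac\mu2\|x\|^2$ is convex. The mollifications of $G$ therefore have Hessians $\succeq\mu I$, and their derivatives converge to those of $F$ uniformly on $K$.

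Suppose $K\subset\{\|x\|\le L\}$. Approximate a mollification by a polynomial in $C^3$ on the ball $\|x\|\le3L$. Correct the small errors on $E$ by a fixed linear Hermite interpolation operator. This gives a polynomial $p$ with the required derivatives on $E$, errors at most $\eta/2$ on $K$, and $\nabla^2p\succeq\frac\mu2I$ on the ball.

Let $h_l=(\|x\|/2L)^{2l}$, and let $q_l$ be its Hermite interpolant on $E$. As $l\to\infty$, the derivatives of $h_l$ through order three tend to zero on $K$, and so do the coefficients of $q_l$. Moreover

$$\nabla^2h_l\succeq\frac{l}{2L^2}\Big(\frac{\|x\|}{2L}\Big)^{2l-2}I.$$

Outside the ball this dominates $\nabla^2(p-q_l)$, which has a polynomial bound independent of $l$. Hence $p+h_l-q_l$ has all the required properties for large $l$. □

The second tool is a standard Lyapunov–Perron argument.

**Lemma 3.2.** *Let $\Gamma$ be a smooth map of a finite-dimensional space, defined near a fixed point $z^*$. Suppose $D\Gamma(z^*)v=\mu v$ with $0<\mu<1$. Then $\Gamma$ has an orbit $z_l=z^*+\mu^lv+o(\mu^l)$, $l\ge l_0$.*

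**Proof.** Write $\Gamma(z^*+h)=z^*+Lh+E(h)$, where $E(h)=O(\|h\|^2)$ and $DE(h)=O(\|h\|)$. Choose $\omega\in(\mu^2,\mu)$ that is not the modulus of an eigenvalue of $L$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\omega$. Consider

$$e_l=\sum_{i=l_0}^{l-1}L^{l-1-i}\Pi_-E(\mu^iv+e_i)-\sum_{i\ge l}L^{l-1-i}\Pi_+E(\mu^iv+e_i),$$

with negative powers taken on the range of $\Pi_+$. On the unit ball of the norm $\sup_l\omega^{-l}\|e_l\|$, the right side has norm $O((\mu^2/\omega)^{l_0})$ and Lipschitz constant $O(\mu^{l_0})$. For large $l_0$ it has a fixed point. This satisfies $e_{l+1}=Le_l+E(\mu^lv+e_l)$, so $z^*+\mu^lv+e_l$ is an orbit. □

A *cycle* is a sequence $(\bar x_j,\bar g_j,\bar B_j,\bar\alpha_j)_{j\in\mathbb Z}$ of period $N$ that satisfies (1.2), has distinct points $\bar x_0,\dots,\bar x_{N-1}$, and has

$$\|\bar g_j\|=1,\qquad\bar B_j\succ0,\qquad\bar\alpha_j>0.$$

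No function is involved yet. Put $W_j=\operatorname{span}\{\bar s_j\}$ if $n=2$, and $W_j=\operatorname{span}\{\bar s_{j-1},\bar s_j\}$ if $n=3$. The cycle is *transversal* if each $W_j$ is a hyperplane that does not contain $\bar g_j$.

**Lemma 3.3.** *Let $n\in\{2,3\}$, let a transversal cycle be given, and let $\epsilon>1$. There are $\lambda\in(0,1)$ and $N$-periodic sequences of numbers $b_j>0$, matrices $A_j\succ0$ and symmetric tensors $T_j$ with the following property. If $f$ is $C^\infty$, $g=\nabla f$, and*

$$\nabla f(\bar x_j)=\bar g_j,\qquad\nabla^2f(\bar x_j)=A_j,\qquad\nabla^3f(\bar x_j)=T_j,\tag{3.2}$$

*then:*

*(i) $\nabla\theta(\bar x_j)\perp W_j$, and $\nabla^2\theta(\bar x_j)$ is positive definite on $W_j$.*

*(ii) There is a sequence $(x_k,B_k,\alpha_k)_{k\ge k_0}$ satisfying (1.2) and (1.5), whose difference from $(\bar x_k,\bar B_k,\bar\alpha_k)$ tends to zero, and for which*

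$$\theta(x_{k+1})-\theta(x_k)=-b_k\lambda^k+o(\lambda^k),\qquad\nabla\theta(x_k)^Ts_k=-2b_k\lambda^k+o(\lambda^k).\tag{3.3}$$

*If $n=2$, then $\alpha_k=\bar\alpha_k$. If $n=3$, then $\nabla\theta(x_{k+1})^Td_k=0$.*

**Proof.** Let $w_j$ be the unit normal to $W_j$ with $w_j^T\bar g_j>0$. Put

$$D_j=\eta(I-\bar g_j\bar g_j^T+w_jw_j^T)\succ0,$$

where $\eta>0$ is so small that $D_j\prec\bar B_{j+1}$ and $1+\eta^2\|\bar d_j\|^2<\epsilon^2$ for all $j$.

*Running the iteration backwards.* For $(x_+,B_+,v,v_+)$ near $(\bar x_{j+1},\bar B_{j+1},\bar g_j,\bar g_{j+1})$, let $y=v_+-v$ and $s=B_+^{-1}y$, and define

$$(x,B)=\Psi_j(x_+,B_+,v,v_+)=\Big(x_+-s,\ B_+-\frac{yy^T}{y^Ts}-\bar\alpha_j\frac{vv^T}{v^Ts}\Big).$$

At the cycle this equals $(\bar x_j,\bar B_j)$. Since $Bs=-\bar\alpha_jv$, we have identically

$$x_+=x-\bar\alpha_jB^{-1}v,\qquad B_+=U(B,x_+-x,v_+-v).\tag{3.4}$$

With derivatives taken at the cycle, consider the following square linear system for periodic vectors $\xi_j$ and symmetric matrices $C_j$:

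$$(\xi_j,C_j)=D\Psi_j(\lambda\xi_{j+1},\lambda C_{j+1},\gamma_j,\lambda\gamma_{j+1}),\qquad\gamma_j:=D_j\xi_j+w_j.\tag{3.5}$$

For $\lambda=0$ it says that $\xi_j=\bar B_{j+1}^{-1}\gamma_j$ and that $C_j$ is a given linear function of $\gamma_j$. It is then uniquely solvable, with $\xi_j=(\bar B_{j+1}-D_j)^{-1}w_j$, so $w_j^T\xi_j>0$. For small $\lambda$ it therefore has a solution that is continuous in $\lambda$ and has $w_j^T\xi_j>0$.

*Second derivatives.* Define $A_j=D_j+w_jw_j^T/(w_j^T\xi_j)\succ0$. Then, for some $\mu_j>0$,

$$A_j\xi_j=\gamma_j,\qquad A_j\bar g_j=\mu_jw_j,\qquad A_j\bar d_j=\eta(I-\bar g_j\bar g_j^T)\bar d_j.\tag{3.6}$$

In particular $\nabla\theta(\bar x_j)=\mu_jw_j$ and $\|\bar g_j+A_j\bar d_j\|<\epsilon$. The numbers $a_j=\mu_jw_j^T\xi_j$ have positive limits as $\lambda\to0$. Fix $\lambda>0$ so small that all $b_j:=a_j-\lambda a_{j+1}$ are positive.

*Third derivatives.* The matrix $Q_j=\nabla^2\theta(\bar x_j)=A_j^2+T_j[\bar g_j,\cdot,\cdot]$ can be made equal to any symmetric matrix. Indeed, in an orthonormal basis starting with $\bar g_j$, the entries $(T_j)_{1ab}$ may be those of any symmetric matrix. Since $\xi_j\notin W_j$, we can take $Q_j$ positive definite on $W_j$ and also require

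$$\xi_j^TQ_j\bar s_j+\mu_jw_j^T(\lambda\xi_{j+1}-\xi_j)=-2b_j.\tag{3.7}$$

For $n=3$ the vectors $\xi_j,\bar s_{j-1},\bar s_j$ are independent, and we require in addition

$$\lambda\xi_j^TQ_j\bar s_{j-1}+\mu_jw_j^T(\lambda\xi_j-\xi_{j-1})=0.\tag{3.8}$$

This gives (i).

*The run.* Let $\Gamma_j(x,B)$ be one BFGS step for $f$ with steplength $\bar\alpha_j$. Differentiate (3.4) in the direction used in (3.5), and use $\gamma_j=A_j\xi_j$. This gives

$$D\Gamma_j(\xi_j,C_j)=\lambda(\xi_{j+1},C_{j+1}).\tag{3.9}$$

For $n=3$, redefine $\Gamma_j$ using the steplength $\alpha(x,B)$ near $\bar\alpha_j$ that solves

$$\nabla\theta(x+\alpha d)^T(\alpha d)=0,\qquad d=-B^{-1}g(x).$$

It exists and is smooth by (i) and the implicit function theorem. At fixed $\alpha=\bar\alpha_j$, the derivative of the left side along $(\xi_j,C_j)$ vanishes, by (3.8) with index $j+1$. So the derivative of $\alpha(x,B)$ in that direction vanishes, and (3.9) remains true.

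Apply Lemma 3.2 to $\Gamma_{N-1}\circ\dots\circ\Gamma_0$ with eigenvalue $\lambda^N$. We obtain a BFGS sequence

$$(x_k,B_k)=(\bar x_k,\bar B_k)+\lambda^k(\xi_k,C_k)+o(\lambda^k).$$

Then $\theta(x_k)=\frac12+a_k\lambda^k+o(\lambda^k)$, which gives the first part of (3.3). The second part follows from (3.7). Inequality (1.5) holds for large $k$ because it holds strictly on the cycle. □

## 4. Nonconvergence

Backtracking requires a cycle whose steplengths are powers of $r$. Let $R$ be the rotation of $\mathbb R^2$ through $2\pi/3$.

**Lemma 4.1.** *For every sufficiently small $\alpha>0$ there is a transversal cycle in $\mathbb R^2$ of period six, with $\bar\alpha_{2j}=\alpha$ and $\bar\alpha_{2j+1}=1$. The three segments $\bar x_{2j}+\tau\bar d_{2j}$, $0\le\tau\le1$, are disjoint. Values and gradients can be assigned on them so that (3.1) holds, the gradient at $\bar x_j$ is $\bar g_j$, and the gradient has norm greater than one when $\tau>\alpha$.*

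**Proof.** *The cycle.* With unknowns $u,v,h,p$, set

$$\bar d_0=-(u,v)^T,\quad\bar d_1=-(1,p)^T,\quad\bar g_0=(c,\tfrac{\alpha h}2)^T,\quad\bar g_1=(c,-\tfrac{\alpha h}2)^T,$$

where $c=\sqrt{1-\alpha^2h^2/4}$. Put $\bar d_2=R\bar d_0$, $\bar g_2=R\bar g_0$, $\bar y_1=\bar g_2-\bar g_1$ and $\hat y=(0,-h)^T$, so that $\bar y_0=\alpha\hat y$. Define matrices by

$$\bar B_1[\bar d_0,\bar d_1]=[\hat y,-\bar g_1],\qquad\bar B_2[\bar d_1,\bar d_2]=[\bar y_1,-\bar g_2],\qquad\bar B_0=R^T\bar B_2R.\tag{4.1}$$

Writing $t=\bar y_1^T\bar d_1/(-\bar g_1^T\bar d_1)$, we impose

$$\hat y^T\bar d_1=-\bar g_1^T\bar d_0,\quad\ \bar y_1^T\bar d_2=-\bar g_2^T\bar d_1,\quad\ t\,\hat y^T\bar d_0=-\bar g_0^T\bar d_0,\quad\ \frac1{\det\bar B_1}=\frac t{\det\bar B_2}.\tag{4.2}$$

The first two equations make the matrices symmetric. In two dimensions, $U(B,s,y)$ is the only symmetric matrix that maps $s$ to $y$ and has determinant $\det B\cdot y^Ts/s^TBs$. If the matrices are positive definite, the last two equations therefore give

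$$\bar B_1=U(\bar B_0,\alpha\bar d_0,\bar y_0),\qquad\bar B_2=U(\bar B_1,\bar d_1,\bar y_1).$$

We first solve (4.2) at $\alpha=0$. Put $p=\sqrt3a$, so that $t=\frac32(1-a)$, and put $b=\frac32(1-a)^2-1$. The first three equations read

$$hp=u,\qquad\tfrac12(3u+\sqrt3v)=t-1,\qquad thv=u.$$

They are solved by $u=b/t$, $v=p/t$ and $h=u/p$, which are positive for $a\in[\frac1{10},\frac19]$. Their Jacobian determinant in $(u,v,h)$ has absolute value $\frac32pht\ne0$. The two matrices of directions in (4.1) have nonzero determinants $p(b-1)/t$ and $\frac{\sqrt3}{2t}(b-a(1-b)+3a^2)$. Hence

$$\frac1{\det\bar B_1}=\frac{3a^2(1-b)}b,\qquad\frac t{\det\bar B_2}=b-a(1-b)+3a^2.$$

The fourth equation becomes

$$3a^2\Big(\frac1b-2\Big)+a(1-b)-b=0.\tag{4.3}$$

On $[\frac1{10},\frac19]$, $b$ decreases from $\frac{43}{200}$ to $\frac5{27}$, so the left side of (4.3) has positive derivative. It is less than $-\frac1{20}$ at $\frac1{10}$ and equals $\frac{38}{1215}$ at $\frac19$. It thus has a simple zero in between.

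At this zero $\bar B_1$ and $\bar B_2$ have positive determinants, $\bar d_1^T\bar B_1\bar d_1=1$ and $\bar d_1^T\bar B_2\bar d_1=t$. So they are positive definite. Also $\bar g_0=\bar g_1=(1,0)^T$ is parallel to neither $\bar d_0$ nor $\bar d_1$. By the implicit function theorem, the solution persists for small $\alpha>0$, as do definiteness and transversality.

Set $\bar x_0=(R-I)^{-1}(\alpha\bar d_0+\bar d_1)$ and $\bar x_1=\bar x_0+\alpha\bar d_0$. Then $\bar x_1+\bar d_1=R\bar x_0$. Rotating by $R$ after every two steps gives a sequence of period six.

*The segments.* Let $z(\tau)=\bar x_0+\tau\bar d_0$. Let $\zeta$ be piecewise linear, with values $\alpha h/2$, $-\alpha h/2$, $-\alpha h$ at the nodes $0,\alpha,1$. Put

$$G(\tau)=(c,\zeta(\tau))^T,\qquad\phi(\tau)=\int_0^\tau G(\tau')^T\bar d_0\,d\tau'.$$

Assign the value $\phi(\tau)$ and the gradient $R^jG(\tau)$ to $R^jz(\tau)$. These gradients agree with the cycle, and $\|G(\tau)\|>1$ for $\tau>\alpha$. Since $\phi$ is strictly convex, (3.1) holds within each segment.

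For points on different segments, it suffices by symmetry to show that

$$\phi(\tau')-\phi(\tau)-G(\tau)^T\big(R^{\pm1}z(\tau')-z(\tau)\big)>0.\tag{4.4}$$

As $\alpha\to0$, the left side tends uniformly to $\frac32z_1\pm\frac{\sqrt3}2z_2$, where the limiting coordinates of $z(\tau')$ are

$$z_1=\frac{1-a}2-\tau'u,\qquad z_2=\sqrt3\Big(\frac{1+3a}6-\frac{\tau'a}t\Big).$$

We have $a<\frac19$, $t>\frac43$ and $u<\frac16$. Thus $z_1>\frac5{18}$ and $0<z_2<\frac{2\sqrt3}9$, and the limit exceeds $\frac1{12}$. This proves (4.4) for small $\alpha$. The segments are disjoint, since at a common point each assigned value would exceed the other. □

**Theorem 4.1.** *Let $n\ge2$, $\epsilon>1$ and $r,\rho,\sigma\in(0,1)$. There are a strongly convex polynomial $f$ on $\mathbb R^n$, a point $x_0$ and a matrix $B_0\succ0$ for which Algorithm 2, applied to $g=\nabla f$, has an infinite run with these properties:*

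*(a) Assumptions A, B($\epsilon$) and C hold.*

*(b) $\nabla\theta(x_k)^Td_k<0$ for every $k$.*

*(c) $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\inf_k\alpha_k>0$.*

*(d) $\|g_k\|$ decreases strictly to $1$.*

**Proof.** Let $n=2$, and apply Lemma 4.1 with $\alpha=r^i$ for a large $i$. Let $K$ be the finite set of points $\bar x_{2j}+\tau\bar d_{2j}$ with $\tau\in\{0,r^i,\dots,r,1\}$. Near each of them define $F$ as a cubic polynomial with the assigned value and gradient. Use the derivatives (3.2) at the cycle points, and Hessian $I$ at the others. Lemma 3.1 with $E=K$ gives $f$.

Take the sequence of Lemma 3.3(ii). Test (1.3) at $\alpha_k$ reads

$$\theta(x_{k+1})-\theta(x_k)\le\tfrac\sigma2\nabla\theta(x_k)^Ts_k.$$

It holds for large $k$ by (3.3), as $\sigma<1$. For large odd $k$ the algorithm thus takes the unit step. For even $k$ and $0\le l<i$, the norm $\|g(x_k+r^ld_k)\|$ has a limit greater than one, while $\|g_k\|\to1$. So Step 2 fails, these trials are rejected, and $r^i$ is taken. A tail of the sequence is therefore a run of Algorithm 2, and it satisfies (a)–(d).

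For larger $n$, add $\frac12\|z\|^2$ in the new variables, start from $z=0$, and extend $B_0$ by an identity block. □

Exact searches allow steplengths greater than one, and a simpler cycle is available. Let $J$ be the rotation through $\pi/2$, and put

$$\hat x_j=\frac14J^j\begin{pmatrix}1\\\sqrt2-1\end{pmatrix},\qquad\hat g_j=J^j\begin{pmatrix}1\\0\end{pmatrix},\qquad\hat B_j=J^j\begin{pmatrix}3+\sqrt2&1\\1&1+\sqrt2\end{pmatrix}J^{-j}.$$

Then $\hat s_0=\frac14(-\sqrt2,2-\sqrt2)^T$ and $\hat y_0=(-1,1)^T$, and

$$\hat B_0\hat s_0=-\sqrt2\,\hat g_0,\qquad\hat s_0^T\hat B_0\hat s_0=\hat y_0^T\hat s_0=\tfrac12,\qquad\hat B_1=\hat B_0-4\hat g_0\hat g_0^T+2\hat y_0\hat y_0^T.$$

This is a cycle of period four with steplength $\sqrt2$.

We tilt it into $\mathbb R^3$ by $S(z_1,z_2,z_3)=(z_1,z_2,z_1+z_2+z_3)$. Since (1.2) is invariant under linear changes of variables,

$$\bar x_j=S\binom{\hat x_j}0,\qquad\bar g_j=S^{-T}\binom{\hat g_j}0=\binom{\hat g_j}0,\qquad\bar B_j=S^{-T}\operatorname{diag}(\hat B_j,1)S^{-1}\tag{4.5}$$

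is again a cycle. Its points are the vertices of a parallelogram in the plane $P=\nu^\perp$, where $\nu=(1,1,-1)^T/\sqrt3$. It is transversal, because $W_j=P$ and $\nu^T\bar g_j=\pm1/\sqrt3$. Also

$$\bar g_j^T(\bar x_i-\bar x_j)=\hat g_j^T(\hat x_i-\hat x_j)<0\qquad(\bar x_i\ne\bar x_j).\tag{4.6}$$

**Lemma 4.2.** *For the cycle (4.5) and any $\epsilon>1$, some strongly convex polynomial $f$ satisfies (3.2) and has $\|\nabla f\|>1$ on the four lines containing the sides of the parallelogram, except at the vertices.*

**Proof.** Prescribe the value $0$ and the derivatives (3.2) at the vertices. At the midpoint of each side, prescribe the value $-\kappa$, Hessian $I$, and a gradient equal to twice the outer unit normal of that side within $P$. For small $\kappa>0$, (3.1) holds for these eight points. When $z$ is a vertex this follows from (4.6), and when $z$ is a midpoint from convexity of the parallelogram. Lemma 3.1 gives a strongly convex polynomial $F$ with these data. We shall enlarge its derivative normal to $P$.

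Let $\pi$ be the orthogonal projection onto $P$. Extend each side in both directions to a segment at whose ends the outward derivative of $F$ along the line exceeds one. Let $K$ be the union of the four segments.

Removing the vertices, midpoints and ends splits $K$ into sixteen open intervals. Each interval $V$ has exactly one vertex $\bar x_j$ as an endpoint. Near that endpoint, $\|\nabla F\|>1$ on $V$ by Lemma 3.3(i), and $\nu^T\nabla F$ has the sign of $\nu^T\bar g_j$. At and near the other endpoint, $\|\pi\nabla F\|>1$. Let $V'$ be the compact part of $V$ left between these two end zones.

Using bump functions, choose a smooth compactly supported $\psi$ on $P$ that vanishes near the vertices and, for each $V$, satisfies

$$(\nu^T\bar g_j)\,\psi\ge0\ \text{ on }V,\qquad|\psi|>1+\max_K\|\nabla F\|\ \text{ on }V'.$$

Let $\chi\ge0$ be smooth on $P$, equal to one on the support of $\psi$ and zero near the vertices. Put

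$$\tilde F(x)=F(x)+(\nu^Tx)\psi(\pi x)+\tfrac L2(\nu^Tx)^2\chi(\pi x).$$

On $P$ we have $\tilde F=F$ and $\nabla\tilde F=\nabla F+\psi\nu$. Hence $\tilde F$ satisfies (3.1) on $K$, and $\|\nabla\tilde F\|>1$ on $K$ except at the vertices. At points of $P$ the tangential block of the Hessian is unchanged, the mixed block changes by $\nabla\psi$, and the normal entry increases by $L\chi$. So $\nabla^2\tilde F\succ0$ on $K$ for large $L$.

Apply Lemma 3.1 to $\tilde F$, with $E$ the set of vertices and $\eta$ small, to obtain $f$. Along each line, $\|\nabla f\|^2$ has value one and slope zero at the vertices. Its second derivative is positive on neighborhoods of them that do not depend on small $\eta$. This gives the strict inequality near the vertices, and compactness gives it on the rest of $K$. Beyond the ends of the segments, the outward derivative of $f$ exceeds one by convexity. □

**Theorem 4.2.** *Let $n\ge3$ and $\epsilon>1$. There are a strongly convex polynomial $f$ on $\mathbb R^n$, a point $x_0$ and a matrix $B_0\succ0$ for which Algorithm 3, applied to $g=\nabla f$, has an infinite run with properties (a)–(d) of Theorem 4.1. At every iteration the global minimizer of $\theta$ on the search line is unique.*

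**Proof.** As before, it suffices to treat $n=3$. Take $f$ from Lemma 4.2 and the sequence from Lemma 3.3(ii). Let $\varphi_k(\alpha)=\theta(x_k+\alpha d_k)$.

Along each residue class $j$ modulo four, $\varphi_k$ converges in $C^2$ on compact sets to $\theta(\bar x_j+\alpha\bar d_j)$. This limit attains its minimum only at $0$ and $\sqrt2$, with positive second derivative at both. By strong convexity, $\varphi_k(\alpha)\to\infty$ as $|\alpha|\to\infty$, uniformly in $k$. So for large $k$ all global minimizers of $\varphi_k$ lie in two fixed small intervals around $0$ and $\sqrt2$, on which $\varphi_k''\ge c>0$.

On the interval around $\sqrt2$, the unique minimizer is the critical point $\alpha_k$. On the interval around $0$, (3.3) gives

$$\varphi_k(\alpha)\ge\theta(x_k)-\frac{\varphi_k'(0)^2}{2c}=\theta(x_k)-O(\lambda^{2k})>\theta(x_{k+1})$$

for large $k$. Hence $\alpha_k$ is the unique global minimizer, and a tail of the sequence is the required run. □

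**Remark b.** By (3.3), the ratio $(\theta(x_{k+1})-\theta(x_k))/\nabla\theta(x_k)^Ts_k$ tends to $\frac12$. A tail of this run thus also satisfies the strong Wolfe conditions for $\theta$, for any prescribed $0<c_1<\frac12$ and $c_1<c_2<1$.

## 5. Global and superlinear convergence

We now show that the range of $\epsilon$ and the dimensions in Section 4 are optimal. Put $G_k=\int_0^1\nabla g(x_k+\tau s_k)\,d\tau$, so that $y_k=G_ks_k$. Under Assumption A, steps between points of $\Omega$ satisfy

$$y_k^Ts_k\ge m\|s_k\|^2,\qquad\|y_k\|^2\le My_k^Ts_k,\qquad\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+M.\tag{5.1}$$

**Lemma 5.1** (Theorems 2.1 and 3.2 of [1]). *Let $B_0\succ0$ and $B_{k+1}=U(B_k,s_k,y_k)$, where $s_k\ne0$ and the first two inequalities of (5.1) hold.*

*(i) There are $\beta_1,\beta_2>0$ such that, for every $l$, at least half of the indices $k<l$ satisfy $\|B_ks_k\|\le\beta_1\|s_k\|$ and $s_k^TB_ks_k\ge\beta_2\|s_k\|^2$.*

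*(ii) If $\sum_k\|y_k-Gs_k\|/\|s_k\|<\infty$ for a symmetric $G\succ0$, then $\|(B_k-G)s_k\|/\|s_k\|\to0$.*

**Lemma 5.2.** *Let Assumptions A and B($\epsilon$) hold. For each $c>0$ there is $\alpha_c\in(0,1]$ such that (1.3) and (1.4) hold for all $\alpha\in(0,\alpha_c]$, whenever $x_k\in\Omega$ and $g_k^T\nabla g_kd_k\le-c\|g_k\|^2$.*

**Proof.** We have $\|d_k\|\le(1+\epsilon)\|g_k\|/m$. Uniform continuity of $\nabla g$ on bounded sets gives

$$\|g(x_k+\alpha d_k)\|^2=\|g_k\|^2+2\alpha g_k^T\nabla g_kd_k+o(\alpha)\|g_k\|^2,$$

uniformly in $k$. Both tests follow, since $\sigma<1$ and $|g_k^Td_k|=O(\|g_k\|^2)$. □

**Theorem 5.1.** *Under Assumptions A and B(1), none of Algorithms 1–3 breaks down. Each either stops at $x^*$ or converges to it R-linearly. If Assumption C also holds, the convergence is superlinear.*

**Proof.** Squaring (1.5) gives

$$2g_k^T\nabla g_kd_k\le-\|\nabla g_kd_k\|^2\le-m^2\|d_k\|^2.$$

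So each search succeeds and reduces $\|g_k\|$. At the indices of Lemma 5.1(i), $\|d_k\|\ge\|g_k\|/\beta_1$, whence

$$g_k^T\nabla g_kd_k\le-\frac{m^2}{2\beta_1^2}\|g_k\|^2,\qquad g_k^Td_k\le-\frac{\beta_2}{\beta_1^2}\|g_k\|^2.$$

By Lemma 5.2 the backtracking steps at these indices are bounded below. Algorithms 1 and 2 therefore reduce $\|g_k\|$ there by a fixed factor, and an exact search does at least as well. This proves R-linear convergence.

With Assumption C, Lemma 5.1(ii) now applies to $G=\nabla g(x^*)$. Hence

$$g(x_k+d_k)=(G-B_k)d_k+o(\|d_k\|)=o(\|g_k\|).$$

Step 2 eventually accepts every unit step, and again an exact search does at least as well. Thus $\|g_{k+1}\|=o(\|g_k\|)$. □

Together with Remark a, this shows that the convergence theorems of [16] hold exactly for $\epsilon\le1$.

To treat infinite runs of Algorithm 1 beyond this range, we replace the trace–determinant function of [1] by

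$$\Phi(B,A)=2\ln\det(A+B)-\ln\det A-\ln\det B\ge0.$$

Up to constants, this is the S-divergence [15].

**Lemma 5.3.** *Let $B\succ0$, $A,A'\succeq mI$, $s\ne0$ and $q=s^TBs/s^TAs$. Then*

$$|\Phi(B,A)-\Phi(B,A')|\le\frac{3n}m\|A-A'\|,\qquad\Phi(U(B,s,As),A)\le\Phi(B,A)-\ln\frac{(1+q)^2}{4q}.$$

**Proof.** The first bound follows from $A'\preceq(1+\|A-A'\|/m)A$ and the same inequality with $A,A'$ exchanged. For the second, invariance under congruence lets us assume $A=I$ and $s=e_1$. Then, for some vector $b$ and matrix $C\succ0$,

$$B=\begin{pmatrix}q&b^T\\b&C+bb^T/q\end{pmatrix},\qquad U(B,s,s)=\begin{pmatrix}1&0\\0&C\end{pmatrix}.$$

Now use $\det B=q\det C$ and $\det(I+B)\ge(1+q)\det(I+C)$. □

**Theorem 5.2.** *Under Assumptions A and B($\epsilon$) with $\epsilon<\sqrt2$, every infinite run of Algorithm 1 converges to $x^*$.*

**Proof.** The norms $\|g_k\|$ decrease and $\{d_k\}$ is bounded. Suppose $\|g_k\|\ge c_0>0$ for all $k$. Then Step 2 succeeds only finitely often, and (1.4) gives $s_k^TB_ks_k=-\alpha_k^2g_k^Td_k\to0$. Put

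$$q_k=\frac{s_k^TB_ks_k}{y_k^Ts_k},\qquad\phi_k=\ln\frac{(1+q_k)^2}{4q_k},\qquad\eta_k=\frac{3n}m\big(\|G_k-\nabla g_k\|+\|G_k-\nabla g_{k+1}\|\big).$$

Since $m\|s_k\|^2\le s_k^TB_ks_k/q_k$, we have $s_k\to0$ and $\eta_k\to0$ along any subsequence on which $\phi_k$ is bounded. As $\eta_k$ is bounded and $\phi_k\ge0$, it follows that $\eta_k\le\phi_k/2+o(1)$. Lemma 5.3 gives

$$\Phi(B_{k+1},\nabla g_{k+1})\le\Phi(B_k,\nabla g_k)-\phi_k/2+o(1).$$

Thus $\sum_{k<l}\phi_k=o(l)$. So there is an index set $\mathcal J$ of density one along which $q_k\to1$ and $s_k\to0$.

Along $\mathcal J$ we have $\liminf g_k^T\nabla g_kd_k\ge0$. Otherwise, on a subsequence, $\|d_k\|$ would be bounded below, and so would $\alpha_k$ by Lemma 5.2. This contradicts $s_k\to0$. Squaring (1.5) now yields $\|G_kd_k\|^2\le(\epsilon^2-1)\|g_k\|^2+o(1)$ along $\mathcal J$. Since $\epsilon^2<2$ and $d_k^TB_kd_k=-g_k^Td_k$ is bounded,

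$$\operatorname{tr}B_{k+1}-\operatorname{tr}B_k=\frac{q_k\|G_kd_k\|^2-\|g_k\|^2}{d_k^TB_kd_k}\le-c<0$$

for all large $k\in\mathcal J$. The remaining increments are at most $M$ and have density zero. Hence $\operatorname{tr}B_k\to-\infty$, a contradiction. □

**Theorem 5.3.** *Let $g=\nabla f$, where $f\in C^2(\mathbb R^2)$ is strongly convex. Every infinite run of Algorithm 3 converges to $x^*$.*

**Proof.** Suppose $\|g_k\|\downarrow c_0>0$. Let $\ell_k$ be the line through $x_k$ and $x_{k+1}$, and let $z_k$ minimize $f$ on $\ell_k$. We show that $f(z_k)\to-\infty$, which is impossible. All these points lie in a fixed ball, on which $mI\preceq\nabla g\preceq MI$. Below, $c$ and $C$ denote positive constants independent of $k$.

*Normals.* On $\ell_k$ we have $\|g\|\ge\|g_{k+1}\|\ge c_0$, so $\operatorname{dist}(x^*,\ell_k)\ge c$. Let $\nu_k$ be the unit normal to $\ell_k$ that points away from $x^*$. Since $g(z_k)^T(z_k-x^*)>0$, we have $g(z_k)=\|g(z_k)\|\nu_k$.

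The vector $\nabla\theta(x_{k+1})$ is normal to $\ell_k$, and it too is a positive multiple of $\nu_k$. Indeed, $g$ is a diffeomorphism, and the curve $g^{-1}(\tau g_{k+1})$, $0\le\tau<1$, starts at $x^*$ and avoids $\ell_k$. Its tangent $w$ at $\tau=1$ thus has $\nu_k^Tw\ge0$, while $\nabla\theta(x_{k+1})^Tw=\|g_{k+1}\|^2>0$. Consequently $\nu_k^Tg_{k+1}\ge mc_0/M$.

Write $z_k=x_{k+1}+a_ke_k$, with $e_k$ a unit vector along $\ell_k$ and $a_k\ge0$. Because $\theta(x_k)-\theta(x_{k+1})\to0$, exactness and uniform continuity of $\nabla\theta$ give $\nabla\theta(x_k)^Te_k\to0$. Hence $\nu_{k-1}^Te_k\to0$. Both $\nu_{k-1}$ and $\nu_k$ have inner product at least $c$ with $x_k-x^*$, so

$$\nu_k-\nu_{k-1}\to0.\tag{5.2}$$

Moreover

$$\big(\theta(x_{k+1})-\theta(x_k)\big)/\|s_k\|\to0.\tag{5.3}$$

For steps tending to zero this follows from $\nabla\theta(x_{k+1})^Ts_k=0$. For steps bounded below it follows from convergence of $\theta(x_k)$.

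*The next line.* In the basis $(e_k,\nu_k)$, suppressing the index on the entries, write

$$B_{k+1}=\begin{pmatrix}b&b\omega\\b\omega&\Lambda+b\omega^2\end{pmatrix},\qquad\frac{g_k+g_{k+1}}2=\binom uv,\qquad d_{k+1}=\binom p{-q}.$$

The first column is $G_ke_k$, so $m\le b\le M$, $|\omega|\le M/m$ and $y_k=\pm\|s_k\|b(1,\omega)^T$. By (5.1), $0<\Lambda\le Ck$. By (5.2), $v\ge c$ for large $k$. By (5.3), $u+\omega v\to0$.

Multiply $B_{k+1}d_{k+1}=-g_{k+1}$ by the row $(-\omega,1)$, which annihilates $y_k$. For large $k$ this gives

$$\Lambda q=v-\omega u=(1+\omega^2)v+o(1)\ge c.$$

Thus $q\ge c/k$, while (5.2) gives $q=o(|p|)$. The first row gives

$$b(p-\omega q)=-e_k^Tg_{k+1}\in[ma_k,Ma_k].$$

Hence $p>0$ and $a_k/p\ge c$. The number $h_k=a_kq/p$ therefore satisfies $h_k\ge c/k$ and $h_k\to0$.

Finally, $z_k-h_k\nu_k=x_{k+1}+(a_k/p)d_{k+1}$ lies on $\ell_{k+1}$. So for large $k$,

$$f(z_{k+1})\le f(z_k)-c_0h_k+Ch_k^2\le f(z_k)-c/k.$$

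Summing gives the contradiction. □

**Remark c.** Theorem 4.1 has no analogue for $n=1$. There Assumption A gives $B_k\in[m,M]$ for $k\ge1$. Thus $|d_k|\le|g_k|/m$ and $g_k\nabla g_kd_k\le-(m/M)g_k^2$, and the argument of Lemma 5.2 gives linear convergence.

## 6. Conclusion

The global convergence theory of BFGS for strongly convex functions does not carry over to Armijo or exact searches on the residual norm, even when all directions are descent directions and the matrices are uniformly well conditioned. For both searches the threshold in (1.5) is exactly $\epsilon=1$. Infinite nonconvergent runs first appear in dimensions two and three, respectively.

The examples use specially chosen $x_0$ and $B_0$, and we give no bound on the degree or conditioning of the polynomials. The steps in Theorem 4.2 are global line minimizers, and that theorem says nothing about first local minimizers. We do not claim that the constant $\sqrt2$ in Theorem 5.2 is optimal.
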